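# On the Power of Multitask Learning with Gradient Descent When Tasks Share No Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multitask training of neural networks usually trace the gain to input features that the tasks have in common. We prove that the gain can be exponential when they have none. We study $K$ noiseless classification tasks on patch data with mutually orthogonal features. The learner is a wide three-layer ReLU network with one shared output and a normalization layer with a small stabilizing constant, trained by gradient descent from zero filters. If the labels are determined, with a gap, by certain first-order signatures of the features, gradient descent aligns the tasks and pools their examples.

For $K\le M$ copies of a random rule on a suitable set of $M$ patterns, each copy written in its own $V$ features, $\widetilde O(V+M/K)$ examples per task suffice. This is optimal up to logarithms for $K\le M/V$, and it can be polylogarithmic in $M$. Every single-task learner needs $\Omega(M)$ examples.

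For wide tanh networks with zero initial filters and generic remaining parameters, we also show that gradient descent merges exactly the features that color refinement merges. Under a two-phase schedule, this gives a necessary and sufficient condition for transfer between nearly isomorphic tasks.

## 1 Introduction

Two tasks can pose the same problem in different symbols. Hinton (1986) trained one network on two family trees with the same shape and no person in common, and corresponding people received similar representations. Language models can transfer between languages that have no token in common (Conneau et al., 2020). In these examples the learner has no dictionary, and what the tasks share is their structure.

Our starting point is *On the Power of Multitask Representation Learning with Gradient Descent*, cited as [MRL]. Its introduction asks how relationships between tasks improve generalization when their features are different, or even orthogonal. Its theorems, however, assume a feature common to all tasks, and the gain comes from seeing that feature more often. They also compare only against gradient descent on one task. This leaves a basic question open: *if tasks share no feature, can gradient descent discover their common structure and outperform every single-task learner?*

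We show that it can. In the network we study, the mechanism has three parts.

1. From zero filters, the first gradient step embeds each feature according to its statistical role in its own task. Features with the same role land close together, although they are orthogonal in the input space.
2. This step makes the filters large, and normalization then keeps the embedding almost fixed.
3. The next layer sees one task with $nK$ examples in place of $K$ tasks with $n$ examples each.

### 1.1 Our Contribution

- We prove a test error bound for gradient descent on tasks with disjoint features (Theorem 4.2). The filters and the hidden layer are trained together, with one constant step size. The tasks need not be isomorphic, but they must satisfy the separation condition of Definition 3.3. The network must be polynomially wide and its normalization constant polynomially small.
- For a family of random rules, this gives a factor-$K$ saving per task that is optimal up to logarithms for $K\le M/V$. It yields an exponential separation from all single-task learners (Corollary 4.3). On the same family, the CNN of [MRL] gains nothing from the other tasks, and rotation-invariant kernel methods gain at most a logarithmic factor (Theorem 4.1).
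- For isomorphic tasks whose features have pairwise non-parallel positional frequencies, the pooling works for *every* labeling rule, up to polynomial factors (Corollary 4.4).
- For wide generic tanh networks started from zero filters, we determine exactly which features gradient descent aligns (Theorem 4.5). We then determine which rules a two-phase schedule transfers between nearly isomorphic tasks (Theorem 4.6). These two results are qualitative.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. The notation $\widetilde O$ hides logarithmic factors.

## 2 Related Work

**Multitask representation learning.** Most theory assumes a common feature map (Baxter, 2000; Maurer et al., 2016). Recent work gives sharp rates for estimating a shared subspace (Cai et al., 2026). The gradient-based results of Collins et al. (2024) and [MRL] treat nonlinear networks, again with common features. Ben-David and Schuller (2003) study tasks related by unknown input transformations and give statistical guarantees for empirical risk minimization. The statistical possibility of transfer between isomorphic tasks is therefore not new. Our contribution is that gradient descent achieves it without being given a class of transformations.

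**Transfer through structure.** Lampinen et al. (2017) study Hinton's phenomenon in small networks. Experiments on synthetic languages find that alignment can fail (Hua et al., 2024), and link its success to identifiable structure (Riemenschneider and Frank, 2026). Saxe et al. (2022) analyze gated linear networks whose training tasks overlap in input or output domains. Boix-Adserà et al. (2024) prove generalization to unseen symbols for rules that depend on which symbols are equal. We know of no earlier proof that gradient descent on tasks with disjoint features gains exponentially over all single-task learners.

**Optimization and generalization in deep learning.** We use several known ideas.

- Chen et al. (2022) view gradient descent on embeddings as message passing. Together with the link between message passing and color refinement (Morris et al., 2019; Xu et al., 2019), this suggests the easy half of Theorem 4.5.
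- Yao and Xu (2025) relate embeddings to token statistics that they call signatures, and we borrow the word.
- Feature learning in one large step appears in Damian et al. (2022).
- Arora et al. (2019) study how normalization reduces the effective step size.
- Our second stage adapts the analysis of Ji and Telgarsky (2020). Lower-bounding a kernel by its high powers is also standard (Nguyen et al., 2021).

## 3 Preliminaries

**Problem Setup.** As in [MRL], an input consists of $H$ patches, and one network with a fixed output layer is trained on all tasks.

**Definition 3.1 (Data Generation).** Let $\{v_{k,j}:k\in[K],j\in[V]\}$ be orthonormal vectors in $\mathbb R^d$. Task $k$ is a distribution $\mu_k$ on $[V]^H\times\{\pm1\}$. To generate an example $(x,y)$, draw $(z,y)\sim\mu_k$ and put
$$x=(x_1,\dots,x_H)=(v_{k,z_1},\dots,v_{k,z_H}).$$
We call $z$ the *pattern*. The tasks are *isomorphic* if $\mu_1=\dots=\mu_K$.

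The algorithm sees only $(x,y)$, so it does not know which features correspond. We draw $n$ independent examples per task and put $N=nK$. Let $\mathrm{err}_k(f)=\mathbb P_{\mu_k}[yf(x)\le0]$, and let $\mathrm{err}(f)$ be its average over $k$. Let $\mathcal X$ be the set of inputs that have positive probability in some task, and let $q=\max_{k,j,h}\mu_k(z_h=j)$.

The network has filters $B\in\mathbb R^{p\times d}$ and a hidden layer $W$ with rows $w_1,\dots,w_m\in\mathbb R^{D+1}$, where $D=pH$:
$$U(x)=(Bx_1,\dots,Bx_H),\qquad u(x)=\frac{U(x)}{\sqrt{\rho^2+\|U(x)\|^2}},$$
$$f(x)=F(W,u(x)),\qquad F(W,u)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big(\langle w_r,(u,1)\rangle\big).\tag{1}$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. The width $m$ is even, and half of the fixed weights $a_r$ equal $1$ while the rest equal $-1$.

We start from $B^{(0)}=0$ and a matrix $W^{(0)}$ with independent $\mathcal N(0,1)$ entries. With $\ell(s)=\log(1+e^{-s})$ and $L=\frac1N\sum_i\ell(y_if(x_i))$, gradient descent is
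$$(B,W)^{(t+1)}=(B,W)^{(t)}-\tfrac12\nabla L\big((B,W)^{(t)}\big).\tag{2}$$
The initial network outputs a random constant $f_0$. Put $\tau=\tanh(f_0/2)$.

**Definition 3.2 (Signature).** The signature of feature $(k,j)$ is the vector $c_{k,j}\in\mathbb R^H$ with entries
$$c_{k,j}(h)=\mathbb E_{\mu_k}\big[(y-\tau)\mathbf 1\{z_h=j\}\big].$$
For an input $x$ of task $k$ with pattern $z$, put $S(x)=(c_{k,z_1},\dots,c_{k,z_H})$ and $\varphi(x)=S(x)/\|S(x)\|$.

**Definition 3.3 (Compatible Tasks).** The tasks are $(M,\Delta,\kappa)$-compatible at $\tau$ if:

- **(C1)** $\|S(x)\|\ge\kappa$ for all $x\in\mathcal X$.
- **(C2)** Any two possible examples with opposite labels, from any tasks, satisfy $\|\varphi(x)-\varphi(x')\|\ge\Delta$.
- **(C3)** $\mathcal X$ can be partitioned into at most $M$ cells whose images under $\varphi$ have diameter at most $s:=\Delta/(200\sqrt{\log 4M})$.

For isomorphic tasks, (C3) holds with $M$ equal to the number of possible patterns. Condition (C2) does not require a simple rule. If distinct patterns have separated values of $\varphi$, every labeling satisfies it.

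Our separation uses the following family.

**Definition 3.4 (Random Rule).** Let $H\ge C$, and let $V$ be even with $100H^2\le V\le e^{H/16}$. Fix sets $A_1,\dots,A_V\subseteq[H]$ such that:

- $|A_j|\ge H/4$ for every $j$, and $|A_j\triangle A_{j'}|\ge H/4$ for $j\ne j'$;
- every position lies in exactly $V/2$ of the sets.

Such sets exist by Appendix B. Let $Z=\{z:h\in A_{z_h}\text{ for all }h\}$ and $M=|Z|=(V/2)^H$. Draw $g:Z\to\{\pm1\}$ uniformly at random. In every task, $z$ is uniform on $Z$ and $y=g(z)$.

**Other requirements.** Fix $M\geq 1$ and $\varepsilon,\delta,\Delta,\kappa\in(0,1)$. With $C_0$ the absolute constant of Lemma A.1, put
$$\Lambda=C_0\sqrt{pH},\qquad J=\Big\lceil\frac{128\log4M}{\Delta^2}\Big\rceil,\qquad\gamma=\big(288M\sqrt J\big)^{-1/2},$$
$$R=\frac{\Lambda+1+\log(60/\varepsilon)}\gamma,\qquad T=\Big\lceil\frac{60R^2}\varepsilon\Big\rceil,\qquad\iota=\log\frac{100KVHMn}{\varepsilon\delta}.$$
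Then $R^2=O(\iota^3pHM/\Delta)$. We require
$$p\ge C\big(H+\log(2/\delta)\big),\qquad m\ge(CR)^{12},\qquad0<\rho\le\frac{\kappa}{32Km\sqrt{TH}}.\tag{3}$$

## 4 Main Results

### 4.1 Single-Task Learning

We begin with lower bounds. They cover every single-task learner, and two classes of multitask methods that do essentially no better.

**Theorem 4.1 (Single-task Setting).** *Consider the random rule of Definition 3.4. Expectations are over the rule, the data and the learner's randomness.*

- *(a) Every learner that sees only task 1 has $\mathbb E\,\mathrm{err}_1\ge\frac12(1-n/M)$. Every learner that sees all tasks has $\mathbb E\,\mathrm{err}_1\ge\frac12(1-nK/M)$, even if it knows which features correspond.*
- *(b) Let $f(x)=\Psi(B_1x_1,\dots,B_Hx_H)$, with $\Psi$ fixed and the $B_h$ possibly tied. Train the $B_h$ on all $K$ tasks by any fixed number of gradient steps, with or without weight decay. Then $\mathbb E\,\mathrm{err}_1\ge\frac12(1-n/M)$ for every $K$.*
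- *(c) Let $\mathcal K$ be a kernel that is unchanged when one orthogonal map is applied to all patches of both arguments. For every $K$, every learner that outputs a linear combination of the functions $\mathcal K(x_i,\cdot)$, over the training inputs $x_i$, has*
$$\mathbb E\,\mathrm{err}_1\ge0.495-\sqrt{\frac{(n+1)\log(M+1)}{2M}}.$$

Part (b) includes the two-layer CNN of [MRL] at every width.

### 4.2 Multi-Task Learning

Let $\hat f$ be the first iterate of smallest training loss among steps $1,\dots,T$ of (2).

**Theorem 4.2 (Multi-task Setting).** *Assume (3) and*
$$n\ge C\iota^2\Big(\frac{qH^2}{\kappa^2\Delta^2}+\frac{VH}{\varepsilon^2}\Big),\qquad nK\ge C\iota^3\,\frac{pHM}{\Delta\,\varepsilon^2}.\tag{4}$$
*With probability at least $1-\delta$ over the initialization and the data, the following holds. If the tasks are $(M,\Delta,\kappa)$-compatible at the realized $\tau$, then:*

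- *Training loss is small: $L(\hat f)\le\varepsilon/10$.*
- *Test error is small: $\mathrm{err}(\hat f)\le\varepsilon$.*

The first condition in (4) is what each task pays to identify its own features. It depends on $M$ only through a logarithm. The second condition is the cost of the rule, and the tasks pay it jointly.

**Corollary 4.3 (Exponential Separation).** *Consider the random rule and any $K\le M$. There are parameters with $p=O(H)$ and $m,T,1/\rho\le M^{O(1)}$ such that*
$$n=\big\lceil C\,(V+M/K)\log^6M\big\rceil$$
*examples per task give $\mathbb E\,\mathrm{err}_k(\hat f)\le0.01$ for every task $k$.*

By Theorem 4.1(a), this is optimal up to $O(\log^6M)$ among all algorithms when $K\le M/V$. For $V=100H^2$ and $K=\lceil M/V\rceil$, gradient descent needs $\mathrm{poly}(H)$ examples per task. Every single-task learner needs $\Omega((50H^2)^H)$.

**Corollary 4.4 (Arbitrary Rules).** *Let the tasks be isomorphic, with common distribution $\mu$, at most $M$ possible patterns, $V\ge2$, and labels $y=g(z)$. Suppose that for all $j\ne j'$ there are positions $h,h'$ with*
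$$\big|\mu(z_h=j)\,\mu(z_{h'}=j')-\mu(z_{h'}=j)\,\mu(z_h=j')\big|\ge\omega>0.$$
*Assume (3) and (4) with $\kappa=\Delta=c\,\omega\delta^2/(V^4H^{3/2})$, and let $m\ge CV^4/\delta^2$. Then, for every $g$, we have $\mathrm{err}(\hat f)\le\varepsilon$ with probability at least $1-2\delta$.*

In particular, for $K\le M\le V^H$ it suffices to take $n=(1+M/K)\,\mathrm{poly}(V,H,1/\omega,1/\varepsilon,1/\delta)$.

### 4.3 Which Task Relationships Gradient Descent Can Use

Signatures describe one gradient step. Further steps can distinguish features by the company they keep.

In this subsection every feature has positive probability in its task. We run gradient descent with step size $\eta$ on $\frac1K\sum_k\mathbb E_{\mu_k}\ell(yf(x))$, where the $\mu_k$ may be empirical distributions. The network is
$$f(x)=\Psi_\theta(Bx_1,\dots,Bx_H),\qquad B^{(0)}=0,\tag{5}$$
with $\Psi$ continuously differentiable and $p\ge1$. Both $B$ and $\theta$ are trained. The *tanh network* is $\Psi_\theta(U)=\sum_{r\le m}a_r\tanh(\langle w_r,U\rangle+b_r)$, with $\theta=(a,w,b)$.

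*Color refinement* starts with all features in one color $\chi_0$. The color pattern $\chi_t(k,z)$ is the list $(\chi_t(k,z_h))_{h\le H}$. The next color is
$$\chi_{t+1}(k,j)=\big(\chi_t(k,j),P^t_{k,j}\big),\qquad P^t_{k,j}(h,\xi,y')=\mu_k\big(z_h=j,\ \chi_t(k,z)=\xi,\ y=y'\big).$$
Within one task the partition stops changing by round $V$. We call $\chi_V$ the *stable color*.

**Theorem 4.5 (Alignment).**

- *(a) In every network (5), two features with the same color $\chi_t$ have the same embedding under $B^{(t)}$. They may belong to different tasks.*
- *(b) For the tanh network with $m\ge(t+1)KV^H(D+1)$, the converse holds for Lebesgue-almost every $(\theta^{(0)},\eta)$ with $\eta>0$.*

Now fix a distribution $\mu$ and a rule $g:[V]^H\to\{\pm1\}$ that agrees with the labels of $\mu$. Consider the following *two-phase schedule* for the tanh network. Train all parameters for $V$ steps, and then train only $a$, with step size $1/m$.

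We say that the schedule *transfers $g$* if some $\varepsilon_0>0$ has the following property. Let $\mu_1,\dots,\mu_K$ be labeled by $g$ and lie within total variation $\varepsilon_0$ of $\mu$. Then, after sufficiently many steps, every pattern that is possible in at least one task is classified correctly in all tasks.

**Theorem 4.6 (Transfer).** *Let $K\ge2$ and $m\ge(V+1)KV^H(D+1)$. For almost every $(\theta^{(0)},\eta)$, the two-phase schedule transfers $g$ if and only if $g(z)$ depends only on the stable colors of $z_1,\dots,z_H$ under $\mu$.*

### 4.4 Discussion

In Corollary 4.3 no task is easier than another or has more data. The gain comes from the trainable layer above the filters, since Theorem 4.1(b) shows that it disappears without that layer.

Theorem 4.6 shows that a unique correspondence between features does not by itself ensure transfer. Take $H=2$, and let $\mu$ be uniform on the ordered edges of a regular graph with no nontrivial automorphism, all labeled $+1$. Two copies of $\mu$ can be matched in only one way. Yet all features have the same color, so the schedule transfers no nonconstant rule. This obstruction uses the exact zero initialization.

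The small constant $\rho$ in (3) is a real assumption. It is equivalent to taking $\rho=1$ and multiplying the step size of the filters by $\rho^{-2}$. The width bound is polynomial but large. Our data also lack the example-specific noise patches of [MRL].

## 5 Proof Sketch of Main Results

We state the three lemmas behind Theorem 4.2. All proofs are in the appendices. Write $\psi(W,u)=\nabla_WF(W,u)$, so that
$$F(W,u)=\langle\psi(W,u),W\rangle,\qquad\|\psi(W,u)\|^2\le2\quad\text{for }\|u\|\le1.$$
The lemmas assume (3), (4), compatibility, and the event of Lemma A.1.

### 5.1 Important Lemma: A Margin for Clustered Points

The set $\mathcal X$ can be $K$ times larger than the set of cells. The first lemma shows that only the number of cells matters.

**Lemma 5.1.** *Let $\bar u(x)$, $x\in\mathcal X$, be unit vectors. Suppose that inputs in the same cell are at distance at most $12s$, and inputs with opposite labels are at distance at least $\Delta/8$. Then some $\bar W$ with $\|\bar W\|=1$ satisfies $y\langle\psi(W^{(0)},\bar u(x)),\bar W\rangle\ge\gamma$ for every possible example $(x,y)$.*

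### 5.2 Alignment Stage

At $B=0$, the network has the same input gradient for all examples. The first step therefore applies one matrix to the empirical signatures of all tasks.

**Lemma 5.2.** *For all $x\in\mathcal X$, we have $\|U^{(1)}(x)\|\ge\Gamma:=\kappa/(8\rho K)$. The vectors $\bar u(x)=U^{(1)}(x)/\|U^{(1)}(x)\|$ satisfy the hypotheses of Lemma 5.1.*

### 5.3 Pooling Stage

After the first step, the derivative of the normalization is of order $1/\Gamma$. The filters barely turn while the hidden layer fits the rule. Put $\bar\psi(x)=\psi(W^{(0)},\bar u(x))$.

**Lemma 5.3.** *For $1\le t\le T$ and $x\in\mathcal X$,*
$$\|W^{(t)}-W^{(0)}\|\le3R,\qquad\big|f^{(t)}(x)-\langle\bar\psi(x),W^{(t)}\rangle\big|\le\tfrac14.$$
*The average training loss over these steps is at most $\varepsilon/10$.*

The map $\bar\psi$ depends on the training labels, but only through $2KVH$ counts. A union bound over these counts then gives the test error.

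## 6 Conclusion and Future Work

For compatible tasks, gradient descent on network (1) pools examples across tasks that share no feature. On the random rule it does so almost as efficiently as a learner that is given the dictionary. For generic wide tanh networks started from zero filters, color refinement describes exactly which features are aligned.

Three problems remain open here. The first is a quantitative version of Theorem 4.6 beyond one round of refinement. The second is transfer with independently initialized task heads. The third is to allow high-dimensional noise patches, through which the first step could leak individual training labels.

## A Preparation for the Proofs

We use two elementary facts:
$$-\frac{\partial}{\partial f}\ell(yf)=\frac{y-\tanh(f/2)}2,\qquad\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.\tag{6}$$
Note also that $R\ge\max(\Lambda,1/\gamma)\ge2$.

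### A.1 Initialization and Data

Split $\nabla_uF(W^{(0)},0)\in\mathbb R^{pH}$ into blocks $G_1,\dots,G_H\in\mathbb R^p$. Let $G\in\mathbb R^{p\times H}$ have these columns.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, under (3) and (4), the following hold with probability at least $1-\delta/2$.*

- **(E1)** *The singular values of $G$ are at least $1$ and are within a factor $2$ of each other.*
- **(E2)** *$\|W^{(0)}\|\le\Lambda\sqrt m$, and $|F(W^{(0)},u)|\le\Lambda$ whenever $\|u\|\le1$.*
- **(E3)** *For every intersection of two halfspaces in $\mathbb R^{D+1}$, the fraction of the $w_r^{(0)}$ in it is within $\Lambda/\sqrt m$ of its Gaussian measure.*
- **(E4)** *In every task, the empirical frequency of every event $\{z_h=j,\ y=y'\}$ is within $3\sqrt{q\iota/n}$ of its probability.*

*Proof.* (E1) Condition on the biases, which are the last coordinates of the $w_r^{(0)}$. If $m_+$ of them are positive, then $G$ has independent $\mathcal N(0,m_+/m)$ entries. We have $m_+\ge m/4$ except with probability $e^{-m/8}$. The singular values of a standard Gaussian $p\times H$ matrix lie within $\sqrt H+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. Take $t=\sqrt p/3-\sqrt H$ and use (3).

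(E2) Pair each neuron having $a_r=1$ with one having $a_r=-1$. Swapping the members of a pair preserves the law of $W^{(0)}$, so we may insert independent random signs. The contraction inequality then gives $\mathbb E\sup_u|F(W^{(0)},u)|\le4\sqrt{D+1}$. This supremum is $\sqrt2$-Lipschitz in $W^{(0)}$. Gaussian concentration gives both claims, because $D\ge C\log(2/\delta)$.

(E3) These sets have VC dimension $O(D)$. The uniform deviation is therefore $O(\sqrt{(D+\log(2/\delta))/m})$ with the required probability.

(E4) Apply Bernstein's inequality to each of the $2KVH$ events, with failure probability $2e^{-\iota}$. The deviation is at most $\sqrt{2q\iota/n}+\iota/n$. Finally, $\iota/n\le1/V\le q$. ∎

### A.2 Gradient Calculations

**Lemma A.2.** *Let $Q(a)$ be a weighted average of terms $\ell(\langle\psi_i,a\rangle)$ with $\|\psi_i\|^2\le1/\eta$. Put $a^+=a-\eta\nabla Q(a)$. Then $Q(a^+)\le Q(a)$, and for every $a'$,*
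$$\|a^+-a'\|^2\le\|a-a'\|^2-\eta Q(a)+2\eta Q(a').$$

*Proof.* The gradient of $Q$ is $1/(4\eta)$-Lipschitz, which gives the first claim. Since $|\ell'|\le\min(1,\ell)$, we have $\eta^2\|\nabla Q(a)\|^2\le\eta Q(a)$. Expand the square and use $\langle\nabla Q(a),a-a'\rangle\ge Q(a)-Q(a')$. ∎

**Lemma A.3.** *Assume (E2) and (E3). Let $W$ and $W'$ be within $3R$ of $W^{(0)}$. Let $u,\bar u$ lie in the unit ball, with $\|u-\bar u\|\le1/m$. Then*
$$\big|\langle\psi(W,u)-\psi(W^{(0)},\bar u),W'\rangle\big|\le\tfrac14.$$

*Proof.* Put $o_r=\langle w_r^{(0)},(\bar u,1)\rangle$ and $e_r=|\langle w_r,(u,1)\rangle-o_r|$. Then $\|e\|\le3\sqrt2R+\Lambda/\sqrt m\le5R$.

Let $\mathcal F$ be the set of neurons that are active at exactly one of $(W,u)$ and $(W^{(0)},\bar u)$. Every $r\in\mathcal F$ has $|o_r|\le e_r$. So, with $\beta=m^{-1/3}$, either $|o_r|\le\beta$ or $e_r>\beta$. The first condition defines a slab of Gaussian measure at most $\beta$. By (E3),
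$$\frac{|\mathcal F|}m\le\beta+\frac\Lambda{\sqrt m}+\frac{25R^2}{m\beta^2}\le27R^2m^{-1/3}.$$
The quantity in the lemma is at most
$$\frac1{\sqrt m}\sum_{r\in\mathcal F}|\langle w_r',(\bar u,1)\rangle|+\|W'\|\,\|u-\bar u\|.$$
Each summand is at most $e_r+\sqrt2\|w_r'-w_r^{(0)}\|$. By Cauchy–Schwarz and (3), the total is at most
$$10R\sqrt{|\mathcal F|/m}+4R/\sqrt m\le52R^2m^{-1/6}+4R/\sqrt m\le\tfrac14.\qquad∎$$

## B Single-Task Learning

**Existence of the sets in Definition 3.4.** Draw $V/2$ independent uniform vectors in $\{\pm1\}^H$, and add the all-ones vector. By Hoeffding's inequality, some pair has an inner product outside $[-H/2,H/2]$ with probability at most $\frac12V^2e^{-H/8}<1$. Fix an outcome with no such pair. The positive sets of the $V/2$ random vectors, together with their complements, have the required properties.

**Proof of Theorem 4.1.**

(a) The label of a pattern that is absent from the observed data is a fair coin, independent of everything the learner sees. The two learners observe at most $n$ and at most $nK$ patterns, respectively.

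(b) For an example from a task $k\ne1$, the gradient with respect to $B_h$ annihilates every $v_{1,j}$. For an example from task 1, the gradient depends on the parameters only through the vectors $B_hv_{1,j}$. Weight decay rescales these vectors. They therefore evolve as a function of the data of task 1 alone. They also determine the predictions on task 1, so (a) applies.

(c) Let $Z'\subseteq Z$ be the set of patterns with $H$ distinct entries. Then $|Z'|/M\ge1-\binom H2\frac2V\ge0.99$.

Any two inputs of task 1 with patterns in $Z'$ are related by an orthogonal map that fixes the features of all other tasks. Hence $\mathcal K(x_i,\cdot)$ is constant on these inputs whenever $x_i$ belongs to another task. On $Z'$, the predictor thus lies in a space of dimension at most $n+1$ that is independent of $g$.

By Sauer's lemma, this space realizes at most $(M+1)^{n+1}$ sign vectors $\varsigma$, where we count zero as negative. The maximal inequality for sub-Gaussian variables gives
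$$\mathbb E\max_\varsigma\frac1M\sum_{z\in Z'}\varsigma(z)g(z)\le\sqrt{\frac{2(n+1)\log(M+1)}M}.$$
The error of a predictor with sign vector $\varsigma$ is at least $\frac1{2M}\sum_{z\in Z'}(1-\varsigma(z)g(z))$. ∎

## C Multi-Task Learning

### C.1 Proof of Lemma 5.1

For unit vectors $u,u'$, put
$$\alpha=\tfrac12\langle(u,1),(u',1)\rangle=1-\tfrac14\|u-u'\|^2\in[0,1].$$
A Gaussian neuron is active at both points with probability $\frac14+\frac{\arcsin\alpha}{2\pi}$. By (E3), for all such $u,u'$ simultaneously, $\langle\psi(W^{(0)},u),\psi(W^{(0)},u')\rangle$ is within $2\Lambda/\sqrt m\le\gamma^2$ of
$$\frac\alpha2+\frac{\alpha\arcsin\alpha}\pi=\frac\alpha2+\sum_{l\ge1}\beta_l\,\alpha^{2l},\qquad\beta_l=\frac{\binom{2l-2}{l-1}}{\pi4^{l-1}(2l-1)}\ge\frac1{4\pi l^{3/2}}.$$
Every power of $\alpha$ is a positive semidefinite kernel.

By (C2) and (C3), each $x\in\mathcal X$ has a unique label $y_x$, and labels are constant on cells. Let $\lambda$ be a probability vector on $\mathcal X$, and let $J\le l<2J$. Write $\alpha_{xx'}$ for the value of $\alpha$ at $\bar u(x),\bar u(x')$.

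- For two inputs in one cell, $\alpha_{xx'}^{2l}\ge(1-36s^2)^{4J}\ge1-144Js^2\ge\frac12$.
- For opposite labels, $\alpha_{xx'}^{2l}\le e^{-J\Delta^2/128}\le\frac1{4M}$.

All other pairs have equal labels and contribute nonnegative terms below. Therefore
$$\sum_{x,x'}\lambda_x\lambda_{x'}y_xy_{x'}\,\alpha_{xx'}^{2l}\ge\frac12\sum_{\text{cells}}\lambda(\text{cell})^2-\frac1{4M}\ge\frac1{4M}.$$
We have $\sum_{l=J}^{2J-1}\beta_l\ge1/(36\sqrt J)$. Dropping the other powers, which are positive semidefinite, gives
$$\Big\|\sum_x\lambda_xy_x\,\psi(W^{(0)},\bar u(x))\Big\|^2\ge\frac1{144M\sqrt J}-\gamma^2=\gamma^2.$$
So the convex hull of the vectors $y_x\psi(W^{(0)},\bar u(x))$ is at distance at least $\gamma$ from the origin. Take $\bar W$ to be the direction of its point of least norm. ∎

### C.2 Proof of Lemma 5.2

Let $\hat c,\hat S,\hat\varphi$ be the empirical versions of $c,S,\varphi$. At $B=0$ we have $\nabla_Bf(x)=\rho^{-1}\sum_hG_hx_h^\top$. By (6) and orthonormality,
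$$B^{(1)}v_{k,j}=\frac{G\,\hat c_{k,j}}{4\rho K}.\tag{7}$$

Since $|1-\tau|+|1+\tau|=2$, event (E4) and condition (4) give
$$\|\hat S(x)-S(x)\|\le6H\sqrt{q\iota/n}\le\kappa s/2.$$
Hence $\|\hat S(x)\|\ge\kappa/2$ and, by (6), $\|\hat\varphi(x)-\varphi(x)\|\le s$. The bound $\|U^{(1)}(x)\|\ge\Gamma$ follows from (7) and (E1).

Let $\mathbf G$ be block diagonal with $H$ blocks equal to $G$. Then $\bar u=\mathbf G\hat\varphi/\|\mathbf G\hat\varphi\|$. Apply (6) and (E1) to $\mathbf G$, and to its inverse on its range. This shows that the map $\hat\varphi\mapsto\bar u$ changes distances by at most a factor $4$ in either direction.

Distances within a cell are thus at most $4\cdot3s=12s$. Distances between opposite labels are at least $(\Delta-2s)/4\ge\Delta/8$. ∎

### C.3 Proof of Lemma 5.3

Put $W^*=W^{(0)}+R\bar W$ and $\varepsilon_1=\varepsilon/60$, so that $R^2\le T\varepsilon_1\le2R^2$. We prove by induction on $t=1,\dots,T$ that
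$$\|W^{(t)}-W^*\|^2\le2R^2+(t-1)\varepsilon_1,\qquad\max_{x\in\mathcal X}\|U^{(t)}(x)-U^{(1)}(x)\|\le\frac{(t-1)Hm}\Gamma.\tag{8}$$
The case $t=1$ holds because $\|W^{(1)}-W^{(0)}\|\le\frac12$ and $R\ge2$.

Assume (8) at step $t$. The first bound gives $\|W^{(t)}-W^{(0)}\|\le3R$. By (3) we have $\Gamma\ge4m\sqrt{TH}$, so the second bound is at most $\Gamma/(16m)$. Hence $\|U^{(t)}(x)\|\ge\Gamma/2$, and (6) gives
$$\|u^{(t)}(x)-\bar u(x)\|\le\frac{\rho}{\|U^{(t)}(x)\|}+\frac1{8m}\le\frac1m.$$
Lemma A.3 therefore applies to $\psi_t(x):=\psi(W^{(t)},u^{(t)}(x))$. Taking $W'=W^{(t)}$ gives the claimed bound on $f^{(t)}$.

*The hidden layer.* Take $W'=W^*$, and use (E2) and Lemma 5.1. For every possible example,
$$y\langle\psi_t(x),W^*\rangle\ge-\Lambda+R\gamma-\tfrac14\ge\log(1/\varepsilon_1).$$
Let $Q_t(W)=\frac1N\sum_i\ell(y_i\langle\psi_t(x_i),W\rangle)$. Then $Q_t(W^*)\le\varepsilon_1$. At $W^{(t)}$, the value of $Q_t$ is the training loss $L^{(t)}$, and its gradient is $\nabla_WL$. Lemma A.2 with $\eta=\frac12$ gives
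$$\|W^{(t+1)}-W^*\|^2\le\|W^{(t)}-W^*\|^2-\tfrac12L^{(t)}+\varepsilon_1.\tag{9}$$

*The filters.* The Jacobian of $U\mapsto u$ has operator norm at most $1/\|U\|\le2/\Gamma$. Also, $\|\nabla_uF\|\le\|W^{(t)}\|\le m$. Thus $\|B^{(t+1)}-B^{(t)}\|\le\sqrt H\,m/\Gamma$, and each $U(x)$ moves by at most $Hm/\Gamma$. Together with (9), this completes the induction.

Summing (9) over $t$ gives $\frac1T\sum_{t=1}^TL^{(t)}\le4R^2/T+2\varepsilon_1\le\varepsilon/10$. ∎

### C.4 Proof of Theorem 4.2

The training loss bound is part of Lemma 5.3. For the test error, let $\mathrm{ramp}(\cdot)$ equal $1$ on $(-\infty,\frac14]$, equal $0$ on $[\frac54,\infty)$, and be linear in between.

Condition on $W^{(0)}$. By (7), the map $\bar u$ is determined by the table of the $2KVH$ counts in (E4). (Set $\bar u(x)=0$ if $U^{(1)}(x)=0$.) There are at most $(n+1)^{2KVH}$ tables.

Fix a table. The functions $x\mapsto\langle\bar\psi(x),W\rangle$ with $\|W-W^{(0)}\|\le3R$ are a fixed function plus a linear class of Rademacher complexity at most $3\sqrt2R/\sqrt N$. Symmetrization, contraction and McDiarmid's inequality need only independent examples, so they apply to the pooled sample. Take a union bound over the tables. With probability at least $1-\delta/2$, for all tables and all such $W$, the task-averaged expected ramp loss exceeds the empirical ramp loss by at most
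$$\frac{9R}{\sqrt N}+\sqrt{\frac{2KVH\log(n+1)+\log(2/\delta)}{2N}}\le\frac\varepsilon2,$$
where the last inequality uses (4).

Now assume compatibility and the event of Lemma A.1. Let $\hat W$ be the hidden layer of $\hat f$. By Lemma 5.3, every possible example satisfies
$$\mathbf 1\{y\hat f(x)\le0\}\le\mathrm{ramp}\big(y\langle\bar\psi(x),\hat W\rangle\big)\le\mathbf 1\{y\hat f(x)<\tfrac32\}\le5\,\ell(y\hat f(x)).$$
Hence $\mathrm{err}(\hat f)\le5\cdot\frac\varepsilon{10}+\frac\varepsilon2=\varepsilon$. ∎

### C.5 Proof of the Corollaries

Pairing neurons as in Lemma A.1 writes $f_0$ as a sum of $m/2$ independent, identically distributed, centered terms. Its variance is $\frac12-\frac1{2\pi}$. For a centered Gaussian $\zeta$ of this variance, $\tanh(\zeta/2)$ has a bounded density. The Berry–Esseen theorem therefore gives, for every interval $I$,
$$\mathbb P(\tau\in I)=O\big(|I|+m^{-1/2}\big).\tag{10}$$

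**Proof of Corollary 4.3.** Take $\varepsilon=\delta=1/400$. Here $q=2/V$, and
$$c_{k,j}(h)=\tfrac2V\,\mathbf 1\{h\in A_j\}\,(\bar g_{j,h}-\tau),$$
where $\bar g_{j,h}$ is an average of $2M/V$ independent signs. By (10) and Hoeffding's inequality, with probability at least $1-2\delta$,
$$|\tau|\ge c\qquad\text{and}\qquad\max_{j,h}|\bar g_{j,h}|\le\sqrt{\frac{V\log(2VH/\delta)}M}\le\frac{|\tau|}{16\sqrt H}.$$

Let $\mathbf 1_z\in\{0,1\}^{H^2}$ list the indicators of $A_{z_1},\dots,A_{z_H}$, so that $H/2\le\|\mathbf 1_z\|\le H$. Then $S(x)$ equals $-\frac{2\tau}V\mathbf 1_z$ up to relative error $1/(16\sqrt H)$. This gives (C1) with $\kappa=cH/(2V)$.

If $z\ne z'$, then $\mathbf 1_z$ and $\mathbf 1_{z'}$ differ in at least $H/4$ coordinates. In each of these, their normalizations differ by at least $1/H$. The normalizations are thus at distance at least $1/(2\sqrt H)$. By (6), the error moves each normalized signature by at most $1/(8\sqrt H)$. So (C2) holds with $\Delta=1/(4\sqrt H)$. Condition (C3) holds with one cell per pattern.

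We have $qH^2/(\kappa\Delta)^2=O(VH)$, $H\le\log M$ and $\iota=O(\log M)$. With $p=O(H)$, the stated $n$ satisfies (4). Theorem 4.2 gives $\mathbb E\,\mathrm{err}(\hat f)\le\varepsilon+3\delta=0.01$.

Finally, any two tasks are exchanged by an orthogonal map of $\mathbb R^d$, and gradient descent from $B=0$ commutes with such maps. Hence $\mathbb E\,\mathrm{err}_k(\hat f)$ does not depend on $k$. ∎

**Proof of Corollary 4.4.** Write $c_j$ for $c_{k,j}$. For $j\ne j'$, the minor of $(c_j,c_{j'})$ at the given positions $h,h'$ is a quadratic polynomial in $\tau$. Its leading coefficient has absolute value at least $\omega$. The minor is therefore at least $\omega\beta^2$ in absolute value, unless $\tau$ is within $\beta$ of the real part of one of its two roots.

Take $\beta$ to be a small constant times $\delta/V^2$. By (10), with probability at least $1-\delta$, the lower bound holds for all pairs. The parallelogram spanned by $c_j$ and $c_{j'}$ then has area at least $\omega\beta^2$. Since $\|c_j\|\le2\sqrt H$, the distance from $c_{j'}$ to the line $\mathbb Rc_j$ is at least $\omega\beta^2/(2\sqrt H)$. In particular, every signature has at least this norm, which gives (C1).

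If two patterns differ at position $h$, compare the $h$-th blocks of their normalized signatures. Since $\|S\|\le2H$, these blocks are at distance at least $\omega\beta^2/(4H^{3/2})$. This gives (C2). Condition (C3) holds with one cell per pattern, so Theorem 4.2 applies. ∎

## D Color Refinement

### D.1 Proof of Theorem 4.5

Write $i=(k,j)$ and $e_i^t=B^{(t)}v_i$.

(a) The claim holds at $t=0$. Suppose that $e_i^t$ depends only on $\chi_t(i)$. Then all inputs with color pattern $\xi$ have the same feature map $U_\xi$. By (6),
$$e_i^{t+1}=e_i^t+\frac\eta{2K}\sum_{h,\xi,y}P_i^t(h,\xi,y)\Big(y-\tanh\frac{\Psi_{\theta^{(t)}}(U_\xi)}2\Big)\nabla_h\Psi_{\theta^{(t)}}(U_\xi),\tag{11}$$
where $\nabla_h$ is the gradient in the $h$-th block. The right side depends on $i$ only through $\chi_{t+1}(i)$.

(b) Each difference $e_i^t-e_{i'}^t$ is real-analytic in $(\theta^{(0)},\eta)$ on a connected domain. A nonzero analytic function vanishes only on a null set. It therefore suffices to find one choice of parameters that separates all colors of round $t$.

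*Step 1: prescribing values and gradients.* Freeze $\Psi$ and take $\eta=1$. The update (11) uses only the values and gradients of $\Psi$ at the points it visits. We prescribe these step by step, keeping two properties at each step $t'$:

- Different colors $\chi_{t'}$ have different embeddings.
- Every embedding at step $t'$ differs from all embeddings at earlier steps.

Both properties hold at $t'=0$. If they hold at step $t'$, then the points $U_\xi$ visited at that step are distinct and new. We may therefore prescribe $\Psi(U_\xi)=2\,\mathrm{artanh}\,\tau'$ and $\nabla_h\Psi(U_\xi)=G_{h,\xi}$ freely. The update becomes
$$e_i^{t'+1}=e_i^{t'}+\frac1{2K}\sum_{h,\xi}\beta_i(h,\xi)\,G_{h,\xi},$$
$$\beta_i(h,\xi)=(1-\tau')P_i^{t'}(h,\xi,1)-(1+\tau')P_i^{t'}(h,\xi,-1).$$
Every feature has positive probability. So, for all but finitely many $\tau'\in(-1,1)$, every $\beta_i$ is nonzero, and $\beta_i\ne\beta_{i'}$ whenever $P_i^{t'}\ne P_{i'}^{t'}$. Fix such a $\tau'$.

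Each coincidence that would violate the two properties now confines $(G_{h,\xi})$ to a proper, possibly empty, affine subspace. Finitely many such subspaces can be avoided.

*Step 2: realizing them.* We have prescribed at most $tKV^H(D+1)$ values and partial derivatives, at distinct points. The span of the functions $\tanh(\langle w,\cdot\rangle+b)$ is dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Hence the lists of these values and derivatives produced by single neurons span all possible lists. Choosing a basis, we match the prescription exactly with at most $tKV^H(D+1)$ neurons. Give the remaining neurons output weight zero.

*Step 3: training all layers.* Multiply the initial $w$ by $\lambda$, and take $\eta=\lambda^{-2}$. In the variables $\lambda B$, $w/\lambda$, $a$ and $b$, the network has its original form and initialization. Gradient descent now uses step size $1$ for $\lambda B$, step size $\lambda^{-4}$ for $w/\lambda$, and step size $\lambda^{-2}$ for $a$ and $b$.

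As $\lambda\to\infty$, the first $t$ iterates converge to those of Step 1. A large $\lambda$ therefore separates all colors. ∎

### D.2 Proof of Theorem 4.6

*Necessity.* Suppose that $z$ and $z'$ have the same stable color pattern and $g(z)\ne g(z')$. Given $\varepsilon_0\in(0,1)$, take $\mu_1=\mu$. For $k\ge2$, let $\mu_k$ mix $\mu$ with weight $\varepsilon_0$ of the uniform distribution on correctly labeled patterns.

Both $z$ and $z'$ are possible in task 2. By Theorem 4.5(a), they have the same feature map in task 1 at every step. One of them is therefore misclassified in task 1.

*Sufficiency.* First let all $\mu_k$ equal $\mu$. By Theorem 4.5(a), the vector $\Phi(z)\in\mathbb R^m$ of hidden activations after $V$ steps depends only on the stable color pattern of $z\in[V]^H$. It does not depend on the task.

We claim that, for almost every $(\theta^{(0)},\eta)$, the vectors $\Phi(z)$ of distinct color patterns are linearly independent. Their Gram determinant is analytic in $(\theta^{(0)},\eta)$, so one example suffices.

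In the construction of Appendix D.1, distinct color patterns end at distinct points, and at least $V^H$ neurons have output weight zero. These neurons do not affect the frozen dynamics. By the density used in Step 2, we can choose them so that their activation vectors at the final points are linearly independent. The determinant is then nonzero for large $\lambda$, which proves the claim.

Since $g$ is a function of the color pattern, there are a unit vector $a^*$ and a number $\gamma_0>0$ with $g(z)\langle a^*,\Phi(z)\rangle\ge4\gamma_0$ for all $z$.

The first $V$ iterates are continuous in $(\mu_1,\dots,\mu_K)$. Choose $\varepsilon_0$ so that, for perturbed tasks, the activation vector $\Phi_k(z)$ of pattern $z$ in task $k$ satisfies $\|\Phi_k(z)-\Phi(z)\|\le\gamma_0/2$ for all $k$ and $z$. Then $a^*$ has margin at least $3\gamma_0$ in every task.

Run the second phase for $T'$ steps, and put $\lambda=\log T'/(3\gamma_0)$. The training loss at $\lambda a^*$ is at most $1/T'$. Apply Lemma A.2 with step size $1/m$ and $a'=\lambda a^*$, sum over the steps, and use that the loss is nonincreasing. As $T'\to\infty$, the final output weights $a$ satisfy
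$$\|a\|\le2\lambda+O(1),\qquad\text{training loss}=O(\lambda^2/T').$$
If $z$ has positive probability in task $k$, the loss bound gives $g(z)\langle a,\Phi_k(z)\rangle\ge3\gamma_0\lambda-o(\lambda)$. For any other task $k'$, we have $\|\Phi_{k'}(z)-\Phi_k(z)\|\le\gamma_0$. Hence
$$g(z)\langle a,\Phi_{k'}(z)\rangle\ge3\gamma_0\lambda-o(\lambda)-\gamma_0\|a\|\ge\gamma_0\lambda-o(\lambda).$$
This is positive for all large $T'$. There are finitely many patterns and tasks, so the schedule transfers $g$. ∎
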